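# A short proof of second-order optimality conditions in multivalued optimization using approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short common proof of the second-order necessary and sufficient conditions of Khanh and Tuan for set-constrained multivalued vector optimization. As in their work, the objective has an asymptotically pointwise compact second-order approximation with bounded first-order part. For necessity, the objective has nonempty values on the constraint set. For sufficiency, the variable space is finite dimensional, the approximation is strong, and the reference value is strictly efficient in its own image set (for a pointed cone, this just means efficient). Both theorems follow from one lemma on an arbitrary closed cone, whose two cases replace the ten cases of the original proofs.

**Key words.** Approximations of multifunctions, second-order optimality conditions, weak efficiency, firm efficiency, second-order tangent sets, asymptotic pointwise compactness

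**Mathematics Subject Classification:** 90C29, 49J52, 90C46

## 1. Introduction and preliminaries

A mapping without derivatives may still have a Taylor expansion if the coefficients are allowed to range over sets of operators. Such sets, called approximations, go back to Jourani and Thibault [5] at order 1 and to Allali and Amahroq [1] at order 2. They may be unbounded, so optimality conditions must also take account of their recession directions. Khanh and Tuan obtained such conditions for single-valued objectives in [6] and for multivalued ones in [7]. For later work with approximations of multifunctions, see [2, 8].

The main result of [7] is a pair of second-order conditions, one necessary (Theorem 4.1) and one sufficient (Theorem 4.2). The proofs in [7] are the only ones known to us. Each treats two kinds of second-order tangent vectors separately, with two subcases for the first kind and three for the second. The sufficiency proof also quotes a lemma of Jiménez and Novo [4].

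In this note we prove both theorems at once, using two observations.

- Necessity and sufficiency rest on the same statement about a closed cone $D$. If $C$ is the ordering cone, one takes $D=Y\setminus(-\operatorname{int}C)$ for the former and $D=-\operatorname{cl}C$ for the latter.
- A second-order tangent vector comes with a *scale* $\alpha_n$, which is $1$ for the first kind and tends to $\infty$ for the second. If the bilinear coefficients are divided by this same scale, any limit lies by definition in the set that the theorems require. The two kinds therefore need no separate limit arguments.

What remains is Lemma 4.1, whose two cases are the two alternatives of its conclusion. No result from the cited papers is assumed.

Several ingredients are known. Normalizing unbounded operators and absorbing the first-order term into the cone are taken from [6, 7]. Treating the two tangent sets together is the idea of Penot's projective tangent set [10]; see [3] for smooth vector problems. Our construction of a tangent vector in Theorem 4.2 is the normalization behind the lemma of [4]; compare [9, Proposition 2.2]. Scales are a way of writing the cosmic convergence of [11, Chapter 3]. Our contribution is the reduction of both theorems to Lemma 4.1.

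Two points in the printed statements of [7] need care. The necessity proofs there tacitly use that the objective has nonempty values at feasible points, and we state this assumption. Also, for a cone that is not pointed, efficiency of the reference value in the sufficient condition must be read as strict efficiency. Examples 4.1 and 4.2 show that the statements fail otherwise. Nothing else is added to the hypotheses.

Let $X$ and $Y$ be real normed spaces, $C\subseteq Y$ a convex cone with nonempty interior, $S\subseteq X$ and $F:X\to2^Y$. The problem is

$$\text{(P)}\qquad \min F(x),\quad x\in S.$$

We fix $x_0\in S$ and $y_0\in F(x_0)$. Section 2 recalls approximations and introduces scales. Section 3 records the first-order conditions, and Section 4 contains the main proof.

A cone is a set, not necessarily convex, that is stable under multiplication by positive numbers. We write $B_Y$ for the open unit ball of $Y$, $L(X,Y)$ and $L(X,X;Y)$ for the spaces of bounded linear and bilinear maps, and $\operatorname{dom}F=\{x\mid F(x)\ne\emptyset\}$. A finite dimensional $X$ is identified with $\mathbb R^k$. In that case $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $v^\perp$ refer to the Euclidean structure. The tangent sets are

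$$
\begin{aligned}
T(S,x_0)&=\{v\mid \exists t_n\to0^+,\ v_n\to v:\ x_0+t_nv_n\in S\},\\
T^2(S,x_0,v)&=\{w\mid \exists t_n\to0^+,\ w_n\to w:\ x_0+t_nv+\tfrac12t_n^2w_n\in S\},\\
T''(S,x_0,v)&=\{w\mid \exists t_n,r_n\to0^+,\ t_n/r_n\to0,\ w_n\to w:\ x_0+t_nv+\tfrac12t_nr_nw_n\in S\}.
\end{aligned}
$$

We write $y_0\in\operatorname{Min}_CF(x_0)$ if $(F(x_0)-y_0)\cap(-C)\subseteq C\cap(-C)$, and $y_0\in\operatorname{StrMin}_CF(x_0)$ if $(F(x_0)-y_0)\cap(-C)\subseteq\{0\}$. These conditions agree when $C$ is pointed, that is, when $C\cap(-C)=\{0\}$.

**Definition 1.1.**

(i) The pair $(x_0,y_0)$ is a *local weak efficient solution*, written $(x_0,y_0)\in\mathrm{LWE(P)}$, if $F(x)-y_0$ misses $-\operatorname{int}C$ for all $x\in S$ near $x_0$.

(ii) It is a *local firm efficient solution of order* $m$, written $(x_0,y_0)\in\mathrm{LFE}(m,\mathrm P)$, if $y_0\in\operatorname{StrMin}_CF(x_0)$ and, for some $\gamma>0$ and all $x\in S\setminus\{x_0\}$ near $x_0$,

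$$(F(x)-y_0)\cap(\gamma\|x-x_0\|^mB_Y-C)=\emptyset.\tag{G$_m$}$$

If $X$ is finite dimensional and the growth condition $(\mathrm G_m)$ fails, then there are $t_n\to0^+$, $v_n\to v$ and $y_n$ such that

$$|v_n|=1,\qquad x_n:=x_0+t_nv_n\in S,\qquad y_n\in F(x_n),\qquad y_n-y_0+o(t_n^m)\in-C.\tag{1}$$

Indeed, choose a violating point $x_n$ within $1/n$ of $x_0$ for $\gamma=1/n$, and put $t_n=|x_n-x_0|$. Equivalence of norms and compactness of the unit sphere give (1) along a subsequence. Note that $v\in T(S,x_0)\setminus\{0\}$.

## 2. Approximations of multifunctions and scales

Let $A\subseteq L(X,Y)$ and $B\subseteq L(X,X;Y)$ be nonempty. All approximations are taken at $(x_0,y_0)$.

**Definition 2.1** [7]. Put $h=x-x_0$ and consider the inclusions

$$y-y_0\in Ah+\varepsilon(h)\|h\|B_Y,\tag{2}$$

$$y-y_0\in Ah+B(h,h)+\varepsilon(h)\|h\|^2B_Y,\tag{3}$$

where $\varepsilon$ is some positive function with $\varepsilon(h)\to0$ as $h\to0$.

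(i) $A$ is a *first-order approximation* of $F$ if, for each $x\in\operatorname{dom}F\setminus\{x_0\}$ near $x_0$, some $y\in F(x)$ satisfies (2).

(ii) $(A,B)$ is a *second-order approximation* if, in addition, for each such $x$ some $y\in F(x)$ satisfies (3).

(iii) The approximations are *strong* if "some $y$" can be replaced by "every $y$".

At $x=x_0$, both inclusions hold with $y=y_0$ and zero remainder.

**Definition 2.2** [7]. Let $E$ be a subset of $L(X,Y)$ or of $L(X,X;Y)$. Limits below are pointwise and are required to belong to the same space.

(i) $\overline E$ is the set of limits of sequences in $E$. The cone $E_\infty$ is the set of limits of sequences $\tau_nQ_n$ with $Q_n\in E$ and $\tau_n\to0^+$. In [7] these sets are denoted by p-cl $E$ and p-$E_\infty$.

(ii) $E$ is *asymptotically p-compact* if every norm bounded sequence in $E$ has a convergent subsequence and, whenever $Q_n\in E$ and $\|Q_n\|\to\infty$, some subsequence of $Q_n/\|Q_n\|$ has a nonzero limit. A pair $(A,B)$ has this property if both sets do.

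If norm bounded sequences $M_n$ and $N_n$ converge pointwise to $M$ and $N$, and $u_n\to u$, then $M_nu_n\to Mu$ and $N_n(u_n,u_n)\to N(u,u)$. This follows from

$$\|M_nu_n-M_nu\|\le\|M_n\|\|u_n-u\|,\qquad \|N_n(u_n,u_n)-N_n(u,u)\|\le\|N_n\|(\|u_n\|+\|u\|)\|u_n-u\|,$$

and is used without further mention. We discard finitely many terms and pass to subsequences without relabeling.

**Definition 2.3.** A *scale* is a sequence of numbers $\alpha_n\ge1$ such that either $\alpha_n\equiv1$ or $\alpha_n\to\infty$.

**Remark 2.1.** In terms of scales, the preceding definitions give the following.

(S1) Let $Q_n\in E$, let $\alpha_n$ be a scale, and let $Q_n/\alpha_n$ converge pointwise to a bounded map $Q$. Then $Q\in\overline E$ if $\alpha_n\equiv1$, and $Q\in E_\infty$ if $\alpha_n\to\infty$.

(S2) A vector $w$ belongs to $T^2(S,x_0,v)$, respectively $T''(S,x_0,v)$, exactly when there are $t_n\to0^+$, $w_n\to w$ and a scale $\alpha_n\equiv1$, respectively $\alpha_n\to\infty$, such that

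$$t_n\alpha_n\to0\quad\text{and}\quad x_0+t_nv_n\in S,\qquad\text{where } v_n=v+\tfrac12t_n\alpha_nw_n.$$

This is the substitution $r_n=t_n\alpha_n$.

(S3) Every sequence in an asymptotically p-compact set has a subsequence of the form $\beta_n\widehat Q_n$, where $\beta_n$ is a scale, $\widehat Q_n$ is norm bounded and converges pointwise to some $\widehat Q$, and $\widehat Q\ne0$ if $\beta_n\to\infty$. Indeed, take $\beta_n\equiv1$ for a bounded sequence. Otherwise take for $\beta_n$ the norms of the terms, along a subsequence on which they tend to $\infty$. The same holds, with ordinary convergence, for every sequence in $\mathbb R^k$.

## 3. First-order optimality conditions

The argument in this section is that of [7], written for a general cone.

**Lemma 3.1.** Let $A$ be asymptotically p-compact and $D\subseteq Y$ a closed cone. Suppose that $t_n\to0^+$, $v_n\to v$ and

$$t_nM_nv_n+o(t_n)\in D\quad\text{for some } M_n\in A.\tag{4}$$

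Then $Mv\in D$ for some $M\in\overline A\cup(A_\infty\setminus\{0\})$. If $A$ is bounded, then $M\in\overline A$.

**Proof.** Write $M_n=\beta_n\widehat M_n$ as in (S3) and divide (4) by $t_n\beta_n$. In the limit $\widehat Mv\in D$, and $\widehat M$ lies in the stated set by (S1) and (S3). For bounded $A$ one has $A_\infty=\{0\}$. □

**Theorem 3.1 (Necessary condition).** Let $S\subseteq\operatorname{dom}F$, let $A$ be an asymptotically p-compact first-order approximation of $F$, and let $(x_0,y_0)\in\mathrm{LWE(P)}$. Then every $v\in T(S,x_0)$ satisfies $Mv\notin-\operatorname{int}C$ for some $M\in\overline A\cup(A_\infty\setminus\{0\})$.

**Proof.** Take $t_n\to0^+$ and $v_n\to v$ with $x_n=x_0+t_nv_n\in S$. For large $n$, the set $F(x_n)-y_0$ lies in the closed cone $D=Y\setminus(-\operatorname{int}C)$. Hence (2) gives (4), and Lemma 3.1 applies. □

**Theorem 3.2 (Sufficient condition).** Let $X$ be finite dimensional, $A$ an asymptotically p-compact first-order strong approximation of $F$, and $y_0\in\operatorname{StrMin}_CF(x_0)$. If $Mv\notin-\operatorname{cl}C$ whenever $v\in T(S,x_0)\setminus\{0\}$ and $M\in\overline A\cup(A_\infty\setminus\{0\})$, then $(x_0,y_0)\in\mathrm{LFE}(1,\mathrm P)$.

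**Proof.** If $(\mathrm G_1)$ fails, then (1) and (2) give (4) with $D=-\operatorname{cl}C$. Lemma 3.1 contradicts the hypothesis. □

## 4. Second-order optimality conditions

**Lemma 4.1.** Let $(A,B)$ be asymptotically p-compact with $A$ bounded. Let $v\in X$, and let $D\subseteq Y$ be a closed cone with $D-Av\subseteq D$. Suppose that $t_n\to0^+$, $w_n\to w$, $\alpha_n$ is a scale, $v_n:=v+\frac12t_n\alpha_nw_n\to v$, and

$$t_nM_nv_n+t_n^2N_n(v_n,v_n)+o(t_n^2)\in D\quad\text{for some } M_n\in A,\ N_n\in B.\tag{5}$$

Then at least one of the following holds.

(I) $Mw+2N(v,v)\in D$ for some $M\in\overline A$ and some $N$, where $N\in\overline B$ if $\alpha_n\equiv1$ and $N\in B_\infty$ if $\alpha_n\to\infty$.

(II) $N(v,v)\in D$ for some $N\in B_\infty\setminus\{0\}$.

**Proof.** Along a subsequence, $M_n\to M\in\overline A$ pointwise, $N_n=\beta_n\widehat N_n$ as in (S3), and $\beta_n/\alpha_n\to s\in[0,\infty]$. Divide (5) by $t_n$, subtract $M_nv$, and divide by $\frac12t_n\alpha_n$. Each operation maps $D$ into itself. Since $\alpha_n\ge1$, the result is

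$$M_nw_n+2\frac{\beta_n}{\alpha_n}\widehat N_n(v_n,v_n)+o(1)\in D.\tag{6}$$

If $s<\infty$, then $N:=s\widehat N$ is the pointwise limit of $N_n/\alpha_n$. By (S1), the limit of (6) is (I).

If $s=\infty$, then $\beta_n\to\infty$, so $\widehat N\in B_\infty\setminus\{0\}$. Dividing (6) by $2\beta_n/\alpha_n$ and passing to the limit gives $\widehat N(v,v)\in D$, which is (II). □

**Theorem 4.1 (Necessary condition).** Let $S\subseteq\operatorname{dom}F$, and let $(A,B)$ be an asymptotically p-compact second-order approximation of $F$ with $A$ bounded. If $(x_0,y_0)\in\mathrm{LWE(P)}$, then every $v\in T(S,x_0)$ has the following properties.

(i) $Mv\notin-\operatorname{int}C$ for some $M\in\overline A$.

(ii) If $Av\subseteq-\operatorname{cl}C$, then either $N(v,v)\notin-\operatorname{int}C$ for some $N\in B_\infty\setminus\{0\}$, or both of the following hold:

- (a) for every $w\in T^2(S,x_0,v)$ there are $M\in\overline A$ and $N\in\overline B$ with $Mw+2N(v,v)\notin-\operatorname{int}C$;
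- (b) for every $w\in T''(S,x_0,v)$ there are $M\in\overline A$ and $N\in B_\infty$ with $Mw+N(v,v)\notin-\operatorname{int}C$.

**Proof.** Part (i) is Theorem 3.1 with $A_\infty=\{0\}$.

For (ii), take $D=Y\setminus(-\operatorname{int}C)$. Since $C$ is a convex cone, $\operatorname{int}C+\operatorname{cl}C\subseteq\operatorname{int}C$. Hence $D+\operatorname{cl}C\subseteq D$, and so $D-Av\subseteq D$. Given $w$ in either tangent set, choose sequences as in (S2). For large $n$ we have $F(x_0+t_nv_n)-y_0\subseteq D$, so (3) gives (5). Lemma 4.1 is now the assertion. In (b), the factor $2$ is absorbed by the cone $B_\infty$. □

Theorem 4.1 of [7] asserts (ii) when $Av$ lies in the boundary of $-C$, which is a special case. The condition $S\subseteq\operatorname{dom}F$ can always be arranged by replacing $S$ with $S\cap\operatorname{dom}F$, which does not change the solutions of (P). It cannot simply be omitted.

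**Example 4.1.** Take $X=Y=S=\mathbb R$, $C=\mathbb R_+$ and $x_0=y_0=0$. Let $F(x)=\{x\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. Then $(0,0)\in\mathrm{LWE(P)}$, and $(\{1\},\{0\})$ is a second-order approximation. Yet (i) fails for $v=-1$.

For the sufficient condition, call $v\in T(S,x_0)\setminus\{0\}$ *critical* if $Mv\in-\operatorname{cl}C$ for some $M\in\overline A$.

**Theorem 4.2 (Sufficient condition).** Let $X$ be finite dimensional, and let $(A,B)$ be an asymptotically p-compact second-order strong approximation of $F$ with $A$ bounded. Suppose that every critical $v$ satisfies

(i) $Av\subseteq\operatorname{cl}C$;

(ii) $N(v,v)\notin-\operatorname{cl}C$ for all $N\in B_\infty\setminus\{0\}$, and

- (a) $Mw+2N(v,v)\notin-\operatorname{cl}C$ for all $w\in T^2(S,x_0,v)\cap v^\perp$, $M\in\overline A$ and $N\in\overline B$;
- (b) $Mw+N(v,v)\notin-\operatorname{cl}C$ for all nonzero $w\in T''(S,x_0,v)\cap v^\perp$ and all $M\in\overline A$ and $N\in B_\infty$.

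Then $(\mathrm G_2)$ holds. Consequently $(x_0,y_0)\in\mathrm{LFE}(2,\mathrm P)$ whenever $y_0\in\operatorname{StrMin}_CF(x_0)$, and in particular whenever $C$ is pointed and $y_0\in\operatorname{Min}_CF(x_0)$.

**Proof.** Suppose that $(\mathrm G_2)$ fails. Take the sequences in (1) with $m=2$, and put $D=-\operatorname{cl}C$. As the approximation is strong, (2) and (3) apply to $y_n$ and give (4) and (5). By Lemma 3.1, $v$ is critical. Hence $D-Av\subseteq D$ by (i).

Using (S3) in $X$, write, along a subsequence,

$$2(v_n-v)/t_n=\alpha_nw_n,$$

where $\alpha_n$ is a scale, $w_n\to w$, and $w\ne0$ if $\alpha_n\to\infty$. From $|v_n|=|v|$ we get $\langle w_n,v_n+v\rangle=0$, so $w\in v^\perp$. Moreover $t_n\alpha_n\to0$. This is clear if $\alpha_n\equiv1$, and otherwise it follows from $t_n\alpha_nw_n\to0$ and $w\ne0$. By (S2), $w$ is therefore one of the vectors considered in (a) if $\alpha_n\equiv1$, and in (b) if $\alpha_n\to\infty$.

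Now apply Lemma 4.1. Alternative (I) contradicts (a) or, since $B_\infty$ is a cone, (b). Alternative (II) contradicts the first requirement in (ii). □

Theorem 4.2 of [7] assumes only $y_0\in\operatorname{Min}_CF(x_0)$. Strict efficiency of $y_0$ is part of the definition of $\mathrm{LFE}(2,\mathrm P)$, so the theorem above gives the conclusion of [7] in every case in which it is true. For a cone that is not pointed, that conclusion can fail.

**Example 4.2.** Take $X=S=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R\times\mathbb R_+$, $x_0=0$ and $y_0=(0,0)$. Let $F(0)=\{(0,0),(1,0)\}$ and $F(x)=\{(0,x^2)\}$ for $x\ne0$. A strong approximation is given by $A=\{0\}$ and $B=\{N\}$, where $N(u,u')=(0,uu')$. Here $B_\infty=\{0\}$, and for $v\ne0$ we have $v^\perp=\{0\}$ and $N(v,v)\notin-C$. Thus (i) and (ii) hold. But $y_0$ lies in $\operatorname{Min}_CF(0)$ and not in $\operatorname{StrMin}_CF(0)$.

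In [7], condition (i) is imposed on all nonzero tangent directions. Restricting it to critical directions allows objectives that conflict at first order.

**Example 4.3.** Take $X=Y=S=\mathbb R^2$, $C=\mathbb R^2_+$, $x_0=y_0=0$ and

$$F(p,q)=\{(p+z,-p+z)\mid q^2\le z\le q^2+|q|^{3/2}\}.$$

Put $M(p,q)=(p,-p)$ and $N((p,q),(p',q'))=(qq',qq')$. Then $A=\{M\}$ and $B=\{bN\mid b\ge1\}$ form an asymptotically p-compact strong approximation, with $B_\infty=\{bN\mid b\ge0\}$. The critical directions are $v=(0,q)$ with $q\ne0$, and they satisfy $Mv=0$.

For $w=(p,0)\in v^\perp$ and $b\ge0$, the larger coordinate of $Mw+bN(v,v)$ is $|p|+bq^2$. This is positive unless $p=b=0$, which verifies all of (ii). Hence $(0,0)\in\mathrm{LFE}(2,\mathrm P)$. The statement in [7] does not apply to this approximation, because $M(1,0)\notin C$.
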